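\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MN}{\mathbb{M}^N}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of the Periodic Lyapunov Lemma under Markovian Mode Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the periodic Lyapunov lemma for discrete-time Markov jump linear systems with periodic dynamics and a finite homogeneous Markov chain. The lemma states that such a system is mean square stable, from every initial state and mode, exactly when a periodic set of coupled Lyapunov inequalities is feasible. To solve the inequalities, we run one backward recursion for finitely many steps and repeat one period of the result, so that only the step where the period closes needs an estimate. Both directions then follow from one telescoping identity, with no spectral radius, adjoint operator or exponential bound. The quadratic cost bound and the relaxed stability criterion of Shrivastava and Oguri each take a few more lines.
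\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLS) model plants whose dynamics change abruptly and at random, for instance when an actuator fails or a packet is lost. A Markov chain selects one of several linear modes at each step. When the modes are time-invariant, mean square stability is equivalent to a set of coupled linear matrix inequalities (LMIs) \cite{CF,CFM}.

For a single linear time-varying (LTV) mode with periodic coefficients, the corresponding test is the Periodic Lyapunov Lemma (PLL) \cite{BBC,BC}. Periodicity also permits Lyapunov functions that are only required to decrease over a whole period \cite{BLA}.

Random jumps and periodicity have been combined in several works. Fang and Loparo \cite{FL} treat periodic transition probabilities, Dragan, Morozan and Stoica \cite{DMS} give Lyapunov criteria for time-varying and periodic coefficients through positive operators, and Hou, Ma and Zhang \cite{HMZ} use the spectrum of the one-period operator. Shrivastava and Oguri \cite{SO} base their controller synthesis on a PLL for periodic MJLS \cite[Theorem 4]{SO}. That theorem is the subject of this paper.

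Its harder half is to construct a Lyapunov function from stability. The usual construction is an infinite series, whose convergence is obtained from a spectral radius or an exponential bound. Finite sums are a known substitute \cite{LD,GGLW}. The simplest earlier argument for MJLS that we know, and the closest to ours, is the sliding-window sum of Lutz and Stilwell \cite[Lemma 8]{LS}. Both constructions require decay from every initial time.

We instead keep the terminal time fixed and use decay from time zero only. One period of the finite-horizon cost-to-go, repeated periodically, satisfies the Lyapunov inequalities by construction at every step but one. At the remaining step, the error is the expected energy in the last period of the horizon, which tends to zero by the definition of stability. Repeating one period of a finite-horizon solution is a device from periodic receding-horizon control \cite{DN}, where it yields stabilizing gains. Our contribution is its use to prove the converse half of Theorem~\ref{thm:pll}; the direct half is the standard summation argument. We also recover the cost bound and the relaxed criterion of \cite{SO} in Lemma~\ref{lem:cost} and Theorem~\ref{thm:rel}. None of these three proofs uses a cited result.

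\subsection{Notation}
$\Z_a^b$ is the set $\{a,\ldots,b\}$, and $\Omega=\Z_1^N$ is the set of modes. $\MN$ is the space of tuples $V=(V(1),\ldots,V(N))$ of real symmetric $n_x\times n_x$ matrices. Limits and the orders $\succ$, $\succeq$ on $\MN$ are taken componentwise, and $I$ denotes both the identity matrix and the tuple $(I,\ldots,I)$. For an operator $\mathcal{H}$ on $\MN$, the $i$th component of $\mathcal{H}(V)$ is $\mathcal{H}^i(V)$. We write $\|\cdot\|$ for the Euclidean norm and $\ast$ for a block determined by symmetry.

\section{Background}

\subsection{Periodic Markov Jump Linear Systems}
A sequence $\{P_k\}_{k\ge0}$ is $T$-periodic if $P_{k+T}=P_k$ for all $k$. Let $\{\omega_k\}_{k\geq 0}$ be a homogeneous Markov chain on $\Omega$ with transition probabilities $p_{ij}$. As in \cite{SO}, an LTV periodic MJLS (LTVPM) is a system
\begin{equation}\label{eq:sys}
  x_{k+1}=\phi_k(\omega_k)x_k,\qquad \phi_{k+T}(i)=\phi_k(i),
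\end{equation}
with $x_k\in\mathbb{R}^{n_x}$. The matrices $\phi_k(i)$ may be singular, and the transition matrix is arbitrary.

\begin{definition}\label{def:mss}
System \eqref{eq:sys} is mean square stable (MSS) if $\E[\|x_k\|^2]\to0$ for every initial state $x_0\in\mathbb{R}^{n_x}$ and every initial mode $\omega_0\in\Omega$.
\end{definition}

The quantifier over initial conditions is the standard one \cite{CFM} and is implicit in \cite{SO}. We use the following operators on $\MN$, where $\cF_0$ is the identity:
\begin{equation}\label{eq:ops}
\begin{aligned}
  \cL_k^i(V)&\triangleq\phi_k^\top(i)\Big(\sum_{j\in\Omega}p_{ij}V(j)\Big)\phi_k(i),\\
  \cF_k&\triangleq\cL_0\circ\cL_1\circ\cdots\circ\cL_{k-1}.
\end{aligned}
\end{equation}
They are linear and preserve $\succeq$, and $\cL_{k+T}=\cL_k$.

\subsection{Earlier Lyapunov Constructions}\label{sec:earlier}
This subsection serves only for comparison. Let $W_{k,t}=\cL_k\circ\cdots\circ\cL_{k+t-1}(I)$, with $W_{k,0}=I$. This tuple gives the second moment $t$ steps after a start at time $k$. In our notation, the two earlier constructions are
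\begin{equation}\label{eq:window}
  P_k=\sum_{0\le t<m}W_{k,t},\qquad m=\infty\ \text{ or }\ m<\infty .
\end{equation}

The choice $m=\infty$ is made in \cite{SO}, and is the Neumann series of positive operator theory \cite{GM}. It requires a proof that decay implies summability.

The choice $m<\infty$ is made in \cite{LS}, for time-varying transition probabilities. It gives $P_k-\cL_k(P_{k+1})=I-W_{k,m}$, so it requires $W_{k,m}\prec I$ for every $k$. In \cite{LS} this comes from an assumed uniform exponential bound.

To start from Definition~\ref{def:mss}, either choice must first transfer the decay from time zero to the other initial times. The same transfer is needed if one adjoins $k\bmod T$ to the mode and quotes the time-invariant theorem of \cite{CF}.

\section{Stability Criteria for LTVPM}

\subsection{Periodic Lyapunov Lemma for MJLS}

\begin{theorem}[Theorem 4 in \cite{SO}]\label{thm:pll}
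System \eqref{eq:sys} is MSS if and only if some $T$-periodic sequence $P_k\in\MN$ satisfies $P_k\succ0$ and
\begin{equation}\label{eq:pll}
  P_k-\cL_k(P_{k+1})\succ0\qquad\forall k\in\Z_0^{T-1}.
\end{equation}
\end{theorem}

\begin{proof}
By the Markov property, for every $V\in\MN$,
\[
  \E\big[x_{k+1}^\top V(\omega_{k+1})x_{k+1}\mid\omega_0,\ldots,\omega_k\big]
  =x_k^\top\cL_k^{\omega_k}(V)x_k .
\]
For the initial mode $\omega_0=i$, induction therefore gives
\begin{equation}\label{eq:moment}
  \E\big[x_k^\top V(\omega_k)x_k\big]=x_0^\top\cF_k^i(V)x_0 .
\end{equation}
Thus, by polarization, MSS is equivalent to $\cF_k(I)\to0$. Since $\cF_k\circ\cL_k=\cF_{k+1}$, any $V_0,\ldots,V_n\in\MN$ satisfy the telescoping identity
\begin{equation}\label{eq:tel}
  \sum_{k=0}^{n-1}\cF_k\big(V_k-\cL_k(V_{k+1})\big)=V_0-\cF_n(V_n).
\end{equation}

\emph{If.} Scale the periodic sequence so that $P_k-\cL_k(P_{k+1})\succeq I$ for all $k$. Then \eqref{eq:tel} gives $\sum_{k=0}^{n-1}\cF_k(I)\preceq P_0$ for every $n$. The terms are positive semidefinite, so they tend to zero.

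\emph{Only if.} Since $\cF_k(I)\to0$, there is $n\geq1$ with
\begin{equation}\label{eq:D}
  D\triangleq\cF_n(I)+\cdots+\cF_{n+T-1}(I)\prec I .
\end{equation}
Define, backward in time,
\begin{equation}\label{eq:rec}
  V_{n+T}=0,\quad V_k=I+\cL_k(V_{k+1})\quad\forall k\in\Z_0^{n+T-1}.
\end{equation}
Because $\cL_{k+T}=\cL_k$, the shifted sequence $\{V_{k+T}\}$ obeys the same recursion and vanishes at $k=n$. Applying \eqref{eq:tel} to both sequences,
\[
  V_0=\sum_{k=0}^{n+T-1}\cF_k(I),\qquad V_T=\sum_{k=0}^{n-1}\cF_k(I)=V_0-D .
\]
Let $P_k$ be the $T$-periodic sequence with $P_k=V_k\succeq I$ for $k\in\Z_1^T$. For $k\in\Z_1^{T-1}$, the left side of \eqref{eq:pll} equals $I$ by \eqref{eq:rec}. For $k=0$ we have $P_0=V_T$, so it equals
\[
  V_0-D-\cL_0(V_1)=I-D\succ0. \qedhere
\]
\end{proof}

\begin{remark}
Compared with the infinite series in \eqref{eq:window}, the construction needs no passage from decay to summability. Compared with either form of \eqref{eq:window}, it needs no transfer to other initial times, and one recursion and one estimate replace $T$ separate sums and their estimates. For $T=1$ it coincides with the known finite sum.
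\end{remark}

The same identity bounds a quadratic cost. A non-strict inequality suffices in the hypothesis.

\begin{lemma}[cf.\ Lemma 4 in \cite{SO}]\label{lem:cost}
Let $\beta>0$, and let $P_k\succ0$ and $M_k\succ0$ be $T$-periodic sequences in $\MN$ with
\[
  P_k-\cL_k(P_{k+1})\succeq M_k/\beta\qquad\forall k\in\Z_0^{T-1}.
\]
Then \eqref{eq:sys} is MSS and, for $\omega_0=i$,
\[
  \E\Big[\sum_{k=0}^\infty x_k^\top M_k(\omega_k)x_k\Big]\le\beta\,x_0^\top P_0(i)x_0 .
\]
\end{lemma}

\begin{proof}
Theorem~\ref{thm:pll} gives MSS. By \eqref{eq:tel}, $\sum_{k=0}^{n-1}\cF_k(M_k)\preceq\beta P_0$ for every $n$. Now use \eqref{eq:moment} and monotone convergence.
\end{proof}

\subsection{Relaxed Stability Criterion for LTVPM}
The second criterion lets the Lyapunov function grow in expectation at some steps of the period.

\begin{theorem}[Theorem 5 in \cite{SO}]\label{thm:rel}
System \eqref{eq:sys} is MSS if and only if there are numbers $\nu_0,\ldots,\nu_{T-1}>0$ with $\nu_0\cdots\nu_{T-1}<1$ and a $T$-periodic sequence $P_k\succ0$ in $\MN$ such that
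\begin{equation}\label{eq:rel}
  \nu_kP_k-\cL_k(P_{k+1})\succeq0\qquad\forall k\in\Z_0^{T-1}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{If.} Extend $\nu_k$ periodically, and scale so that $P_k\succeq I$ for all $k$. Applying $\cF_k$ to \eqref{eq:rel} gives $\cF_{k+1}(P_{k+1})\preceq\nu_k\cF_k(P_k)$. Hence
\begin{equation}\label{eq:exp}
  0\preceq\cF_k(I)\preceq\cF_k(P_k)\preceq\nu_0\cdots\nu_{k-1}P_0 .
\end{equation}
The right side shrinks by the factor $\nu_0\cdots\nu_{T-1}<1$ in every period, so $\cF_k(I)\to0$.

\emph{Only if.} Take $P_k$ from Theorem~\ref{thm:pll}. The inequalities \eqref{eq:pll} are strict and finite in number, so \eqref{eq:rel} holds with $\nu_k=\nu$ for any $\nu\in(0,1)$ close enough to one.
\end{proof}

\begin{remark}
By \eqref{eq:exp}, the second moment of an MSS system decays exponentially. Condition \eqref{eq:rel} is preserved by a shift of the time origin, so this holds from every initial time. The decay properties that Section~\ref{sec:earlier} needs in advance thus come out as consequences.
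\end{remark}

\section{LMI-based Controller Design}
The semidefinite programs of \cite{SO} use stability theory only through the three statements above, and we do not revisit them or their optimality claims. We record one standard consequence of Theorem~\ref{thm:pll}: without state or control constraints, the change of variables used in \cite{SO} loses no stabilizing periodic gain.

Consider $x_{k+1}=A_k(\omega_k)x_k+B_k(\omega_k)u_k$ with $T$-periodic $A_k(i)$ and $B_k(i)$. Under $u_k=K_k(\omega_k)x_k$ with $T$-periodic gains, this is \eqref{eq:sys} with $\phi_k(i)=A_k(i)+B_k(i)K_k(i)$. Let $\ell_i=[\sqrt{p_{i1}}I\ \cdots\ \sqrt{p_{iN}}I]$.

\begin{corollary}
$T$-periodic gains make the closed loop MSS if and only if they have the form $K_k(i)=Y_k(i)S_k^{-1}(i)$ for $T$-periodic $S_k\in\MN$ and $Y_k(i)$ such that
\[
  \begin{bmatrix}
    S_k(i)&\ast\\
    \ell_i^\top\Gamma_k(i)&\operatorname{blkdiag}\{S_{k+1}(j)\}_{j\in\Omega}
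  \end{bmatrix}\succ0
\]
for all $i\in\Omega$ and $k\in\Z_0^{T-1}$, where $\Gamma_k(i)=A_k(i)S_k(i)+B_k(i)Y_k(i)$.
\end{corollary}

\begin{proof}
The LMIs force $S_k\succ0$. Under the invertible substitution $S_k(i)=P_k^{-1}(i)$, $Y_k(i)=K_k(i)S_k(i)$, the Schur complement of the lower right block is
\[
  S_k(i)\big(P_k(i)-\cL_k^i(P_{k+1})\big)S_k(i).
\]
The LMIs are therefore equivalent to $P_k\succ0$ and \eqref{eq:pll}, and Theorem~\ref{thm:pll} applies.
\end{proof}

\section{Numerical Example}
We illustrate the construction on a scalar system with a rare but severe fault. Let $N=T=2$ and $b>2$, and for $i=1,2$ set
\[
\begin{gathered}
  \phi_0(i)=\tfrac12,\qquad \phi_1(1)=0,\qquad \phi_1(2)=b,\\
  p_{i1}=1-b^{-2},\qquad p_{i2}=b^{-2}.
\end{gathered}
\]
Here $\cF_1(I)=\cF_2(I)=\frac14I$, so \eqref{eq:D} holds with $n=1$ and $D=\frac12I$. Recursion \eqref{eq:rec} gives
\[
  P_0=V_2=(1,1),\qquad P_1=V_1=(1,\,1+b^2).
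\]
Indeed $P_0-\cL_0(P_1)=\frac12I$ and $P_1-\cL_1(P_0)=I$, so the system is MSS.

The horizon of this construction does not depend on $b$. By contrast, $W_{1,m}(2)=b^2\,4^{-\lfloor m/2\rfloor}$ for $m\ge1$, so in this example the window in \eqref{eq:window} must have length $m>2\log_2b$.

The example also shows that MSS does not force the one-period transition matrix to have norm less than one along each mode history, as asserted in the necessity proof of \cite{SO}. With probability $b^{-2}$ we have $\phi_1(\omega_1)\phi_0(\omega_0)=b/2>1$. The statement of the theorem is unaffected, and the proof above uses no pathwise bound.

\section{Conclusion}
For periodic MJLS driven by a finite homogeneous Markov chain, we have proved the periodic Lyapunov lemma from a single telescoping identity. When the system is MSS, one period of a sufficiently long finite-horizon cost-to-go is already a periodic Lyapunov function. The cost bound, the relaxed criterion and the LMI description of stabilizing periodic gains follow directly.

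\end{document}
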